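\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\Proof}{\noindent\textbf{Proof}\newline}

\title{\bf Which order parameters can an analogical neural network have?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\small
\noindent{\bf Abstract.} We consider the Hopfield network with $N$ neurons and
$k\simeq\alpha N$ Gaussian patterns, written as a bipartite system of neurons
and Gaussian spins. The neurons are weighted by a \emph{background}, that is, a
probability measure on the sphere of radius $\sqrt N$, independent of the
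patterns. The noise-dependent identity of Barra and Guerra holds in every
background, and we ask for the complete list of constraints of this kind.

Among the backgrounds in which the neural overlap $q_{12}$ obeys the
Ghirlanda-Guerra identities (tested against the overlaps weighted by powers of
the synaptic matrix), we find all the limiting laws of the order parameters. A
law on $[0,1]$ occurs for $q_{12}$ if and only if
$\beta(1-\langle q_{12}\rangle)\le 1/(1+\sqrt\alpha)$, and the overlap of the
Gaussian spins is then an explicit function of $q_{12}$. With $\pm1$ neurons, a
law occurs at some load $\alpha>0$ if and only if
$\beta(1-\langle q_{12}\rangle)<1$. The first inequality, written for
$|q_{12}|$, needs only a self-averaging assumption, which the original network
satisfies for all but countably many $\beta$.
}

\section{Introduction}

The pressure of the Hopfield model in the high storage regime, first computed
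with replicas in \cite{ags}, has recently come under rigorous control, both for
Gaussian patterns \cite{oai}\cite{ccm} and for dichotomic ones \cite{ali} (see
also \cite{bd}). An older line of work looks for relations that the order
parameters must obey whether or not the model can be solved \cite{gg}. For the
analogical network, whose patterns are Gaussian, Barra and Guerra \cite{bg}
found such relations between the overlap $q_{ab}$ of the neurons and the overlap
$p_{ab}$ of the conjugate Gaussian spins. Besides identities of
Ghirlanda-Guerra type, they obtained identities that contain the noise
parameter, the simplest being
\be\label{BG}
(1-\beta)\langle p_{11}\rangle+\beta\langle q_{12}p_{12}\rangle=1 .
\ee

The derivation of (\ref{BG}) uses only the norm of a neural configuration. The
identity therefore survives if the neurons also feel fields, short range
couplings, or any other interaction independent of the patterns. We call this a
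background. It is natural to ask what the \emph{complete} list of constraints
is: which order parameters are compatible with the Hebbian interaction, when the
background is left free?

We answer this question for the backgrounds in which the neural overlap obeys
the Ghirlanda-Guerra identities, in the form (\ref{GG}) below. The law of
$q_{12}$, which these identities confine to $[0,1]$, is subject to exactly one
further constraint,
\be\label{main}
\beta\,\big(1-\langle q_{12}\rangle\big)\le\beta_c,\qquad
\beta_c=\frac1{1+\sqrt\alpha},
\ee
and it determines the joint law of all the overlaps of both parties. The
inequality comes from a deformation of (\ref{BG}): the same identity holds, for
a modified spin overlap, with $\beta$ replaced by any number between $\beta$ and
$\beta/\beta_c$. For the converse we build a background on the sphere for each
law that satisfies (\ref{main}). With dichotomic neurons we realize every law
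with $\beta(1-\langle q_{12}\rangle)<1$ at all sufficiently small loads. This
identifies all the constraints on dichotomic neurons which, like those of
\cite{bg}, do not involve $\alpha$.

The closest earlier result is in \cite{oai}. There, for uniformly weighted
dichotomic spins and a rotation invariant coupling with finitely many
eigenvalues, the overlaps in the eigenspaces are synchronized by a perturbation,
following \cite{pansync}, and then computed from the total overlap. Our formula
for $p_{ab}$ is the Wishart case of that calculus, and its replica symmetric
form goes back to \cite{ags}\cite{bgg}. On this point we add only that the
background is arbitrary and that synchronization is deduced. In the
Sherrington-Kirkpatrick model the analogue of (\ref{main}) is the stability
condition of the Parisi measure at the origin \cite{ac}, which is saturated at
low temperature \cite{sommers}\cite{lop}. The proofs rest on the Parisi formula,
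which is not available in a general background. As for the converse, mixed
$p$-spin models with a prescribed depth of replica symmetry breaking are studied
in \cite{al}, while here the whole law of the overlap is prescribed. To our
knowledge, the inequality in a general background and both converse theorems are
new.

Section $2$ defines the model. Section $3$ extends (\ref{BG}) to a family of
generalized overlaps. Section $4$ derives the constraints, and Section $5$
proves that they are complete. Section $6$ collects the conclusions and what
remains open.

\section{Definition of the network and of its background}

Let $\xi$ be the $k\times N$ matrix of the patterns, with independent standard
Gaussian entries, let $k/N\to\alpha\in(0,\infty)$, and let $J=\xi^T\xi/N$ be the
synaptic matrix. A \emph{background} is a probability measure $\nu_N$ on
$\{\sigma\in\mathbb R^N:|\sigma|^2=N\}$, possibly random but independent of
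$\xi$. It is \emph{dichotomic} if it is carried by $\{-1,1\}^N$. With $\gamma$
the standard Gaussian measure on $\mathbb R^k$ and $\beta>0$, the partition
function is
\be\label{Z}
Z(\beta)=\int d\nu_N(\sigma)\,d\gamma(z)\,e^{\sqrt{\beta/N}\,z\cdot\xi\sigma}
=\int d\nu_N(\sigma)\,e^{\beta\,\sigma\cdot J\sigma/2}.
\ee
The uniform measure on $\{-1,1\}^N$ gives the model of \cite{bg}, which we call
the original network. We write $\omega$ for the Boltzmann state,
$(\sigma^a,z^a)$ for its replicas, and $\langle\cdot\rangle$ for the average
over the replicas and over all the disorder. The overlaps, and the
\emph{generalized overlaps} attached to a polynomial $f(\lambda)$, are
\be
q_{ab}=\frac{\sigma^a\cdot\sigma^b}N,\qquad p_{ab}=\frac{z^a\cdot z^b}k,\qquad
A^f_{ab}=\frac{\sigma^a\cdot f(J)\sigma^b}N .
\ee
Given $\xi$ and $\sigma^a$, the vector $z^a-\sqrt{\beta/N}\,\xi\sigma^a$ is
standard Gaussian. Hence
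\be\label{pA}
p_{ab}=\delta_{ab}+\frac\beta\alpha A^\lambda_{ab}+o(1)\quad\hbox{in }L^2 .
\ee

A sequence of backgrounds is \emph{self-averaging} if the variance of $A^f_{11}$
under $\langle\cdot\rangle$ tends to zero for every $f$. For $f=\lambda$ this is
the self-averaging of $p_{11}$ studied in \cite{bg}. The sequence is
\emph{regular} if
\be\label{GG}
\Big\langle F\,\Big(n\,q_{1,n+1}^m-\langle q_{12}^m\rangle
-\sum_{c=2}^nq_{1c}^m\Big)\Big\rangle\to0
\ee
for all $n,m\ge1$ and every polynomial $F$ in the generalized overlaps of the
first $n$ replicas. These are the Ghirlanda-Guerra identities that the usual
small mixed $p$-spin perturbation of the neurons is designed to produce
\cite[Section 3.2]{panbook}. Such a perturbation is just a change of background.

A law $\mu$ is \emph{attainable} at $(\alpha,\beta)$ if it is the limiting law
of $q_{12}$ along a regular sequence of backgrounds. For $\mu$ on $[0,1]$ we put
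\be\label{chi}
x(s)=\mu([0,s]),\qquad \chi(s)=\int_s^1x(t)\,dt,\qquad
\Phi_\mu(q)=\int_0^q\frac{\beta\,ds}{(1-\beta\chi(s))^2},
\ee
the last definition being used when $\beta\chi(0)<1$. Note that
$\chi(0)=1-\int q\,d\mu(q)$.

We use the following classical facts. The spectral distribution of $J$ converges
to the Marchenko-Pastur law $\rho$, and $\|J\|\to\lambda_+=(1+\sqrt\alpha)^2$ in
every $L^m$ \cite{bs}. The explicit density of $\rho$ gives
\be\label{edge}
\int\frac{\lambda\,d\rho(\lambda)}{\lambda_+-\lambda}=\sqrt\alpha,\qquad
\int\frac{d\rho(\lambda)}{\lambda_+-\lambda}=\beta_c .
\ee
For a compact $S\subset\mathbb R^N$ and a standard Gaussian vector $g$, the
Chevet-Gordon inequality \cite{gordon} reads
\be\label{chevet}
\E\max_{t\in S}|\xi t|\le\sqrt k\,\max_{t\in S}|t|+\E\max_{t\in S}g\cdot t .
\ee
Finally, under a density $e^{-V}$ with $\nabla^2V\ge c>0$, a $C$-Lipschitz
function has variance at most $C^2/c$ (Brascamp-Lieb \cite{bl}).

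\section{Properties of the generalized overlaps}

All the moments of the generalized overlaps are bounded in $N$. Along
subsequences they therefore converge jointly in law, and in moments, to an array
which is invariant under permutations of the replicas. We call it a \emph{limit
array}, and we define $p_{ab}$ in it by (\ref{pA}). In a limit array
$|A^f_{ab}|\le\max_{[0,\lambda_+]}|f|$, so $A^f$ extends to continuous $f$, and
it is positive semidefinite when $f\ge0$ on $[0,\lambda_+]$.

Let $\E_n$ be the conditional expectation given all the entries with indices at
most $n$. For two arrays $U,V$ and $a,b\le n$ we set
\be\label{star}
(U*_nV)_{ab}=\sum_{c=1}^nU_{ac}V_{cb}-n\,\E_n\big[U_{a,n+1}V_{n+1,b}\big].
\ee
We write $U*V=X$ if $(U*_nV)_{ab}=X_{ab}$ almost surely, for all $n$ and all
$a,b\le n$. This is the product of replica matrices at zero replicas.

\begin{theorem}\label{SD}
For every sequence of backgrounds, every limit array and every
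$f\in C^1[0,\lambda_+]$,
\be\label{sd}
\beta\,q*A^{\lambda f}=A^{\lambda f}-A^{Tf},\qquad
Tf(\lambda)=\alpha f(\lambda)+\int\frac{f(\lambda)-f(t)}{\lambda-t}\,t\,d\rho(t).
\ee
\end{theorem}
\Proof
The map $T$ is continuous from $C^1$ to $C^0$, so it is enough to treat
$f=\lambda^m$. At finite $N$ we have $A^{\lambda f}_{ab}=\xi\cdot V$, where the
dot is the entrywise scalar product and
$V=N^{-2}\,\xi f(J)\sigma^b(\sigma^a)^T$. Let $F$ be a polynomial in the
generalized overlaps of $n$ replicas. We integrate by parts in $\xi$ in
$\langle F\,\xi\cdot V\rangle$, using the second form of (\ref{Z}). Three terms
appear.

The derivative of $V$ gives $\langle F\,\mathrm{div}\,V\rangle$, with
$$
\mathrm{div}\,V=\frac kNA^f_{ab}+\sum_{j+l=m-1}
\Big(\frac{\Tr J^{j+1}}N\,A^{\lambda^l}_{ab}+\frac1NA^f_{ab}\Big)
=A^{Tf}_{ab}+o(1).
$$
The derivative of $\beta\sigma^c\cdot J\sigma^c/2$ in the direction $V$ is
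$\beta q_{ac}A^{\lambda f}_{cb}$, so the Boltzmann weights give
$$
\beta\Big\langle F\Big(\sum_{c\le n}q_{ac}A^{\lambda f}_{cb}
-n\,q_{a,n+1}A^{\lambda f}_{n+1,b}\Big)\Big\rangle .
$$
The derivative of $F$ gives $O(1/N)$, because $|V|$ and $|\nabla_\xi F|$ are
both at most $N^{-1/2}$ times a polynomial in $\|J\|$. We pass to the limit,
where the entries are bounded and the polynomials $F$ determine $\E_n$.
\ $\Box$

\bigskip
The case $f=1$, $n=1$ gives (\ref{BG}). A resolvent gives the same identity with
a larger value of $\beta$.

\begin{corollary}\label{deformed}
For $\zeta>\lambda_+$ put
$$
g(\lambda)=\frac\lambda{\zeta-\lambda},\quad
\kappa=\frac1\zeta\Big(\alpha+\int g\,d\rho\Big),\quad
\beta_\zeta=\frac\beta{1-\kappa},\quad
p^\zeta_{ab}=\delta_{ab}+\frac\beta\kappa A^g_{ab}.
$$
In every limit array $p^\zeta$ is positive semidefinite and
\be\label{BGzeta}
(1-\beta_\zeta)\,\E p^\zeta_{11}+\beta_\zeta\,\E\big[q_{12}p^\zeta_{12}\big]=1 .
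\ee
As $\zeta$ decreases from $\infty$ to $\lambda_+$, $\beta_\zeta$ increases from
$\beta$ to $\beta/\beta_c$.
\end{corollary}
\Proof
For $f=1/(\zeta-\lambda)=(1+g)/\zeta$ we have $\lambda f=g\ge0$ and
$Tf=\kappa(1+g)$. Equation (\ref{sd}) with $n=1$ gives
$(1-\kappa-\beta)\E A^g_{11}+\beta\,\E[q_{12}A^g_{12}]=\kappa$, which is
(\ref{BGzeta}). By (\ref{edge}), $\kappa$ increases from $0$ to
$(\alpha+\sqrt\alpha)/\lambda_+=1-\beta_c$. \ $\Box$

\bigskip
For the original network, our notion of self-averaging reduces to that of
\cite{bg}.

\begin{proposition}\label{original}
The original network is self-averaging at every $\beta$ at which the variance of
$p_{11}$ tends to zero. This is the case for all but countably many $\beta$.
\end{proposition}
\Proof
Fix $f$. On the convex set $\{\xi:\|J\|\le\lambda_++1\}$ the function
$A^f_{11}$ is $CN^{-1/2}$-Lipschitz in $\xi$. Let $\tilde A$ be its largest
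extension with the same constant, so that $\tilde A=A^f_{11}$ with probability
tending to one. Under $\langle\cdot\rangle$, given $(\sigma,z)$, the density of
$\xi$ is proportional to
$$
\exp\big(-|\xi|^2/2+\sqrt{\beta/N}\,z\cdot\xi\sigma-\ln Z\big),
$$
and $\ln Z$ is convex in $\xi$. By the Brascamp-Lieb inequality the conditional
variance of $\tilde A$ is at most $C^2/N$.

Rotations of $\mathbb R^k$ and sign changes of the neurons show that the
conditional mean of $\tilde A$ depends on $|z|$ only. Its derivative in $|z|$ is
the conditional covariance of $\tilde A$ with the $\sqrt\beta$-Lipschitz
function $\sqrt{\beta/N}\,z\cdot\xi\sigma/|z|$, so it is at most
$C\sqrt{\beta/N}$ in absolute value. The conditional mean is thus a Lipschitz
function of $\sqrt{p_{11}}$, uniformly in $N$, and the first claim follows.

The convex function $\beta\mapsto N^{-1}\ln Z(\beta)$ converges in probability
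to a deterministic limit \cite{oai} (see also \cite{ccm}\cite{bd}). Where the
limit is differentiable, the Chernoff bound shows that $A^\lambda_{11}$
concentrates, and so does $p_{11}$ by (\ref{pA}). \ $\Box$

\section{Constraints}

We begin with the inequality, which does not need the Ghirlanda-Guerra
identities.

\begin{theorem}\label{ineq}
Along every self-averaging sequence of backgrounds,
\be
\liminf_{N\to\infty}\ \langle|q_{12}|\rangle\ \ge\ 1-\frac{\beta_c}\beta .
\ee
\end{theorem}
\Proof
In a limit array $p^\zeta_{11}$ is a positive constant $\bar p$, and
$|p^\zeta_{12}|\le\bar p$ by positive semidefiniteness. Then (\ref{BGzeta})
gives $1\le\bar p\,(1-\beta_\zeta+\beta_\zeta\E|q_{12}|)$, whence
$\beta_\zeta(1-\E|q_{12}|)<1$. Now let $\zeta\downarrow\lambda_+$. \ $\Box$

\bigskip
To solve (\ref{sd}) we need the associativity of the product. All the arrays
below are obtained by applying a bounded measurable function, entry by entry, to
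finitely many of the $A^f$.

\begin{proposition}\label{assoc}
If $U*V=X$ and $V*W=Y$, then $X*_nW=U*_nY$ for every $n$.
\end{proposition}
\Proof
Put $t(c,d)=U_{ac}V_{cd}W_{db}$. In $(U*_nY)_{ab}$ we expand $Y_{cb}$ with $*_n$
for $c\le n$, and $Y_{n+1,b}$ with $*_{n+1}$. The result is $\E_n$ of
\begin{align*}
\sum_{c,d\le n}t(c,d)&-n\sum_{c\le n}\big(t(c,n+1)+t(n+1,c)\big)\\
&-n\,t(n+1,n+1)+n(n+1)\,t(n+1,n+2).
\end{align*}
The expansion of $(X*_nW)_{ab}$ is the same, with $t(n+2,n+1)$ in the last term.
Exchanging the replicas $n+1$ and $n+2$ ends the proof. \ $\Box$

\begin{theorem}\label{locking}
Consider a regular sequence of backgrounds along which the law of $q_{12}$
converges to $\mu$. Then the sequence is self-averaging, $\mu$ is carried by
$[0,1]$, and $\beta\chi(0)\le\beta_c$. The array $(q_{ab},p_{ab})$ converges in
law. In the limit, $(q_{ab})_{a\ne b}$ is the overlap array of the Ruelle
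cascade with law $\mu$, and
\be\label{lock}
p_{ab}=\delta_{ab}+\Phi_\mu(q_{ab})\qquad\hbox{for all }a,b .
\ee
\end{theorem}
\Proof
Fix a limit array. By (\ref{GG}), for bounded measurable $\phi$ and $a\le n$,
\be\label{GGlim}
\sum_{c\le n}\phi(q_{ac})-n\,\E_n\phi(q_{a,n+1})=\phi(1)-\int\phi\,d\mu .
\ee
An exchangeable positive semidefinite array with this property is nonnegative
(Talagrand) and ultrametric, $q_{ab}\ge\min(q_{ac},q_{cb})$ (Panchenko
\cite{pan}), and its law is that of the Ruelle cascade determined by $\mu$. See
\cite[Chapter 2]{panbook} for these three facts.

We first show that $\beta\chi(0)<1$. Let $\mathbf 1$ be the array of ones. We
have $\mathbf 1*q=\chi(0)\mathbf 1$ by (\ref{GGlim}), and
$\beta q*A^\lambda=A^\lambda-\alpha q$ by (\ref{sd}). Proposition \ref{assoc}
with $n=1$ gives
$$
\big(1-\beta\chi(0)\big)\,\E\big[A^\lambda_{11}-A^\lambda_{12}\big]=\alpha\chi(0).
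$$
The expectation is nonnegative, so either $\chi(0)=0$ or the first factor is
positive.

Next we recover the familiar algebra of hierarchical matrices \cite{mp}. For
$0\le s<1$ let $E^s_{ab}$ be the indicator of $q_{ab}>s$. If $s\le t$,
ultrametricity gives $E^s_{ac}E^t_{cb}=E^s_{ab}E^t_{cb}$, and (\ref{GGlim})
yields $E^s*E^t=E^t*E^s=x(t)E^s$. For $h$ smooth on $[0,1/\beta)$ with $h(0)=0$,
define the array
$$
[h]=\int_0^1h'(\chi(s))\,E^s\,ds,\qquad\hbox{that is}\qquad
[h]_{ab}=\int_0^{q_{ab}}h'(\chi(s))\,ds .
$$
The identity function gives $q$. Since
$\int_s^1h'(\chi(t))x(t)\,dt=h(\chi(s))$, the coefficient of $E^s$ in
$[h_1]*[h_2]$ is $(h_1'h_2+h_1h_2')(\chi(s))$. Therefore
$[h_1]*[h_2]=[h_1h_2]$.

We now prove, by induction on the degree, that every $A^f$ with $f$ a polynomial
is of the form $[h]$. This is clear for constants. As $T$ does not raise the
degree, it is enough to assume $A^{Tf}=[h]$ and to compute $W=A^{\lambda f}$.
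With $u(t)=\beta t/(1-\beta t)$ we have
$$
\beta\,[u]*q=[u]-\beta q,\qquad \beta\,q*W=W-[h].
$$
Proposition \ref{assoc} gives $([u]-\beta q)*_nW=[u]*_n(W-[h])$. The unknown
term $[u]*_nW$ cancels and leaves $\beta q*W=[uh]$. Hence
$$
W=[h+uh]=\big[h/(1-\beta t)\big],
$$
which completes the induction. For $f=1$ we have $h=\alpha t$, and we obtain
$A^\lambda_{ab}=(\alpha/\beta)\Phi_\mu(q_{ab})$. This is (\ref{lock}).

All the limit arrays thus have the same law, and their diagonal entries are
constants. So the sequence is self-averaging, and Theorem \ref{ineq} gives
$\beta\chi(0)\le\beta_c$. \ $\Box$

\section{Completeness of the constraints}

Regularity consists of countably many limits. By a diagonal argument, the
attainable laws therefore form a weakly closed set, and so do the laws
attainable with dichotomic backgrounds. We call $\mu$ a \emph{step law} if its
support is a finite set $0=s_0<s_1<\dots<s_L=1$. For every $c>0$, the step laws
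with $\chi(0)<c$ are dense among the laws with $\chi(0)\le c$, so it will be
enough to realize step laws. For these we put $x_l=\mu([0,s_{l-1}])$ and
$\Delta_l=s_l-s_{l-1}$. Then
$$
0<x_1<\dots<x_L<1,\qquad \chi(s_l)=\sum_{j>l}x_j\Delta_j .
$$

Our backgrounds are built on Ruelle cascades, in the spirit of the random
overlap structures of \cite{ass}. Let $(v_\tau)_{\tau\in\mathbb N^L}$ be the
normalized weights of the cascade with parameters $x_1,\dots,x_L$, and let
$\tau\wedge\tau'\in\{0,\dots,L\}$ be the depth of the last common vertex of two
leaves. Each vertex of depth $l\ge1$ carries an independent mark with law $K_l$.
Given a real function $X$ of the $L$ marks along a branch, put
\be\label{rec}
X_L=X,\qquad X_{l-1}=\frac1{x_l}\ln\int e^{x_lX_l}\,dK_l ,
\ee
and suppose these quantities finite. Sample leaves $\tau^1,\tau^2,\dots$ with
weights proportional to $v_\tau e^{X(\tau)}$. After averaging over the weights
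and the marks, the following holds (\cite{bosz}\cite{panbook}; in this form it
is the marked cascade recursion of \cite[Section 2]{oai}).
\begin{itemize}
\item[(C1)] The law of the array $(\tau^a\wedge\tau^b)$ does not depend on $X$.
The array $(s_{\tau^a\wedge\tau^b})$ satisfies the Ghirlanda-Guerra identities,
and its off-diagonal entries have law $\mu$.
\item[(C2)] Given this array, the marks on the sampled branches are generated
from the root onwards with the kernels $e^{x_l(X_l-X_{l-1})}dK_l$, independently
after the branches separate.
\item[(C3)] $\ln\sum_\tau v_\tau e^{X(\tau)}-X_0$ is bounded in probability,
uniformly in $X$ and in the $K_l$.
\end{itemize}
In particular, suppose that the marks have independent components and that $X$
is a sum of functions of the separate components. Then, given the array, the
components remain independent, and each has the law that it would have alone. We
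refer to this as \emph{additivity}. From now on $\ell=\tau^1\wedge\tau^2$.

\begin{proposition}\label{criterion}
Let $\nu_N$ be proportional to $\sum_\tau v_\tau w(\tau)\delta_{\sigma(\tau)}$,
where $\sigma(\tau)$ and $w(\tau)\in(0,1]$ are functions of the marks along the
branch $\tau$. If $q_{12}-s_\ell\to0$ in probability under
$\langle\cdot\rangle$, then the sequence is regular and the law of $q_{12}$
converges to $\mu$.
\end{proposition}
\Proof
Condition on $\xi$ and take $X=\beta\sigma\cdot J\sigma/2+\ln w$. By (C1) the
array $(\tau^a\wedge\tau^b)$ is independent of $\xi$. By (C2) the conditional
mean of $F$ in (\ref{GG}), given this array, depends only on its entries with
$a,b\le n$. By (C1) again, the expression in (\ref{GG}) vanishes once each
$q_{ab}$ outside $F$ is replaced by $s_{\tau^a\wedge\tau^b}$. The replacement
costs $o(1)$, because $\langle F^2\rangle$ is bounded. \ $\Box$

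\begin{proposition}\label{gauss}
Let the marks $y_l$ be centered Gaussian vectors with covariance $d_lI$, and let
$y=y_1+\dots+y_L$. Let $X=\beta\,y\cdot My/2$ with $M$ positive semidefinite.
Put $c_l=\sum_{j>l}x_jd_j$, assume $\beta c_0\|M\|<1$, and put
$R_l=(1-\beta c_lM)^{-1}$. Given $\ell=l$, the vectors $y(\tau^1),y(\tau^2)$ are
jointly Gaussian and centered, with covariance $\Gamma_L$ and cross covariance
$\Gamma_l$, where
\be\label{Gamma}
\Gamma_l=\sum_{j=1}^ld_jR_{j-1}R_j=\sum_{j=1}^l\frac{c_{j-1}R_{j-1}-c_jR_j}{x_j}.
\ee
\end{proposition}
\Proof
We may diagonalize $M$ and treat it as a number. Put $Y_l=y_1+\dots+y_l$, and
note that $1-x_ld_l\beta MR_l=R_l/R_{l-1}$. Gaussian integration in (\ref{rec})
gives $X_l=\beta MR_lY_l^2/2+\mathrm{const}$. Under the kernel of (C2), $Y_l$ is
then Gaussian with mean $R_{l-1}Y_{l-1}/R_l$ and variance $d_lR_{l-1}/R_l$. So
$R_lY_l$ has independent centered Gaussian increments with variances
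$d_lR_{l-1}R_l$, and $R_LY_L=y$. \ $\Box$

\begin{theorem}\label{sphere}
For all $\alpha,\beta>0$, a law $\mu$ is attainable if and only if it is carried
by $[0,1]$ and
$$
\beta\Big(1-\int q\,d\mu(q)\Big)\le\frac1{1+\sqrt\alpha}.
$$
\end{theorem}
\Proof
Necessity is in Theorem \ref{locking}. For sufficiency, let $\mu$ be a step law
with $\beta\chi(0)<\beta_c$. By (\ref{edge}), the function
$c\mapsto\int c\,(1-\beta c\lambda)^{-1}d\rho(\lambda)$ increases continuously
from $0$ to $\beta_c/\beta$ on $[0,1/(\beta\lambda_+))$. We can therefore choose
$1/(\beta\lambda_+)>c_0>\dots>c_L=0$ such that
\be\label{cl}
\int\frac{c_l\,d\rho(\lambda)}{1-\beta c_l\lambda}=\chi(s_l).
\ee
Take Gaussian marks in $\mathbb R^N$ with $d_l=(c_{l-1}-c_l)/x_l$. Fix $\Lambda$
with $\lambda_+<\Lambda<1/(\beta c_0)$, and define a background as in
Proposition \ref{criterion} by
$$
\sigma=\sqrt N\,y/|y|,\qquad w=e^{-\beta\Lambda D},\qquad D=\big||y|^2-N\big| .
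$$

We work on the event $\|J\|\le\Lambda$, whose probability tends to one. Let
$\omega_0$ be the measure on the leaves with weights proportional to
$v_\tau e^{\beta y\cdot Jy/2}$. Proposition \ref{gauss} applies with $M=J$. The
matrices $\Gamma_l$ have bounded norm, and by (\ref{Gamma}) and (\ref{cl})
$$
\frac1N\Tr\Gamma_l\to\sum_{j\le l}\frac{\chi(s_{j-1})-\chi(s_j)}{x_j}=s_l .
$$
Let $\mathcal B$ be the set of pairs of leaves for which one of
$|y(\tau^1)\cdot y(\tau^2)-Ns_\ell|$, $D(\tau^1)$, $D(\tau^2)$ exceeds
$\epsilon N$. Bernstein's inequality for Gaussian quadratic forms, followed by
Markov's inequality, gives $c=c(\epsilon)>0$ such that, for each $\epsilon'>0$,
with probability tending to one,
$$
\omega_0^{\otimes2}(\mathcal B)\le e^{-cN},\qquad
\omega_0(D\le\epsilon'N)\ge1/2 .
$$

Now $|\sigma\cdot J\sigma-y\cdot Jy|\le\Lambda D$. The Boltzmann state of the
network is thus obtained from $\omega_0$ by a reweighting factor that lies
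between $e^{-2\beta\Lambda D}$ and $1$. Hence
$\omega^{\otimes2}(\mathcal B)\le4e^{4\beta\Lambda\epsilon'N-cN}$, which tends
to zero if $\epsilon'$ is small. Outside $\mathcal B$ we have
$q_{12}=s_\ell+O(\epsilon)$, and Proposition \ref{criterion} applies. \ $\Box$

\bigskip
As an application we get the exact range of the self-overlap
$\bar p=\lim\langle p_{11}\rangle$, and so of the internal energy. The value
$1/(1-\beta)$, found in \cite{bg} in the ergodic regime, is the largest that a
regular sequence of backgrounds allows there.

\begin{corollary}
Let $\beta_*=\min(\beta,\beta_c)$. The values of $\bar p$ along regular
sequences of backgrounds form the interval
$$
1+\beta\ \le\ \bar p\ \le\ \frac1{1-\beta_*}+\frac{\beta-\beta_*}{(1-\beta_*)^2}.
$$
\end{corollary}
\Proof
We have $\bar p=1+\Phi_\mu(1)$ and $0\le\chi(s)\le\min(1-s,\beta_*/\beta)$, which
gives the two bounds. The attainable laws $\delta_q$, with
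$1-\beta_*/\beta\le q\le1$, sweep the whole interval. \ $\Box$

\bigskip
We turn to dichotomic neurons, for which the recursion (\ref{rec}) is no longer
Gaussian.

\begin{theorem}\label{cube}
For $\beta>0$ and $\eta\in(0,1)$ there is $\alpha_0=\alpha_0(\beta,\eta)>0$ such
that, for $0<\alpha<\alpha_0$, every law on $[0,1]$ with
$\beta\chi(0)\le1-\eta$ is attainable with dichotomic backgrounds. Consequently,
a law is attainable with dichotomic backgrounds at some load if and only if it
is carried by $[0,1]$ and $\beta(1-\int q\,d\mu)<1$.
\end{theorem}
\Proof
The second claim follows from the first and from Theorem \ref{locking}, since
$\beta_c<1$. For the first, let $\mu$ be a step law with $\beta\chi(0)\le1-\eta$,
and assume $k/N\le\alpha_0$. We shall put three conditions on $\alpha_0$, none
of which involves $\mu$. Set
$$
\pi_l=\Phi_\mu(s_l),\qquad r_l=\frac{\beta k}N(\pi_l-\pi_{l-1}),\qquad
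P=1+\frac\beta{\eta^2},\qquad K=\frac{16P}\eta,
$$
and $B=\{z:|z|^2\le Kk\}$. Then $1+\pi_L\le P$, and $r_l\le\epsilon\Delta_l$ with
$\epsilon=\alpha_0\beta^2/\eta^2$. The first condition is $\epsilon\le1/4$.

We split the neurons into blocks $I_1,\dots,I_L$, as in the generalized random
energy model \cite{derrida}. The mark of a vertex of depth $j$ is a uniform
configuration of the block $I_j$. A branch then determines
$\sigma(\tau)\in\{-1,1\}^N$, and the background is
$\nu_N=\sum_\tau v_\tau\delta_{\sigma(\tau)}$.

\medskip\noindent\emph{Step 1: the sizes of the blocks.}
Consider a single neuron $\sigma_i$ of the block $I_j$. Add centered Gaussian
marks $W_l$ with variances $r_l$, and take $X=\sigma_i(W_1+\dots+W_L)$. Under
the kernels of (C2), let $m_l$ be the conditional mean of $\sigma_i$ given the
marks up to depth $l$. Given $\ell=l$, the product $\sigma_i^1\sigma_i^2$ has
mean $\E m_l^2$.

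For $l\ge j$ we have $m_l=\sigma_i$. For $l<j$ we have
$X_l=\varphi_l(W_1+\dots+W_l)$ and $m_l=\varphi_l'(W_1+\dots+W_l)$, where the
$\varphi_l$ are even and
$\varphi_{j-1}(t)=x_j^{-1}\ln\cosh(x_jt)+\mathrm{const}$. In particular $m_0=0$.
Differentiating (\ref{rec}) gives
$$
\varphi_{l-1}'=\tilde\E\varphi_l',\qquad
\varphi_{l-1}''=\tilde\E\varphi_l''+x_l\widetilde{\mathrm{Var}}\,\varphi_l',
$$
where the tilde refers to the kernel at depth $l$. By induction,
$0\le\varphi_l''\le1-(\varphi_l')^2$. The logarithm of the density of $W_l$
under this kernel thus has second derivative at most $1-1/r_l$, and the
Brascamp-Lieb inequality gives
$\widetilde{\mathrm{Var}}\,\varphi_l'\le2r_l$. So the numbers
$t_{lj}=\E m_l^2-\E m_{l-1}^2$ satisfy
$$
t_{lj}=0\ \ (l>j),\quad 0\le t_{lj}\le2\epsilon\Delta_l\ \ (l<j),\quad
\sum_lt_{lj}=1,\quad t_{jj}\ge1-2\epsilon .
$$

Let $(\theta_j)$ solve the triangular system
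$\sum_{j\ge l}t_{lj}\theta_j=\Delta_l$. Then
\be\label{theta}
0\le\theta_l\le\frac{\Delta_l}{1-2\epsilon}.
\ee
Indeed, if this holds for the indices above $l$, then
$0\le\sum_{j>l}t_{lj}\theta_j\le2\epsilon\Delta_l/(1-2\epsilon)\le\Delta_l$, and
it holds for $l$. Summing the equations gives $\sum_j\theta_j=1$. We choose
$|I_j|=\theta_jN+O(1)$. When each neuron feels an independent copy of the field
above, the mean of $q_{12}$ given $\ell=l$ is then $s_l+O(1/N)$.

\medskip\noindent\emph{Step 2: the spins stay in $B$.}
Let $\beta'=\beta/(1-\eta/2)$. Integrating over $z$, and using $Z(\beta)\ge1$,
we get
\be\label{zexp}
\omega\big(e^{\eta|z|^2/4}\big)=(1-\eta/2)^{-k/2}\frac{Z(\beta')}{Z(\beta)}
\le2^{k/2}Z(\beta').
\ee
Let $\xi_j$ consist of the columns of $\xi$ in $I_j$, and put
$\Sigma_j=\xi_j\xi_j^T/N$ and $C_l=\sum_{j>l}x_j\Sigma_j$. By (\ref{chevet}) and
Gaussian concentration,
$\|C_0\|^{1/2}\le(\sum_jx_j\theta_j)^{1/2}+\sqrt{\alpha_0}+o(1)$ in probability.
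With (\ref{theta}) this gives
$$
\beta'\|C_0\|\le\frac1{1-\eta/2}
\Big(\sqrt{\frac{1-\eta}{1-2\epsilon}}+\sqrt{\alpha_0\beta}\Big)^2+o(1).
$$
The second condition on $\alpha_0$ is that the constant on the right be less
than $1-\eta/4$. Then, with probability tending to one, the matrices
$G_l=\beta'(1-\beta'C_l)^{-1}$ are positive and have norm at most $8\beta/\eta$.

Apply (\ref{rec}) to $X=\beta'\sigma\cdot J\sigma/2$, and put
$u_l=N^{-1/2}\sum_{j\le l}\xi_j\sigma_{I_j}$. We claim that
$$
X_l\le\frac12\,u_l\cdot G_lu_l+\frac12\sum_{j>l}\Tr(G_{j-1}\Sigma_j).
$$
For $l=L$ this is an equality. To go from $l$ to $l-1$, note that the average of
$\exp(x_lu_l\cdot G_lu_l/2)$ over the signs in $I_l$ can only increase if they
are replaced by standard Gaussian variables. This follows from the
Hubbard-Stratonovich transformation and $\cosh t\le e^{t^2/2}$. Since
$G_l^{-1}-x_l\Sigma_l=G_{l-1}^{-1}$, the Gaussian average equals
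$$
\det(1+x_lG_{l-1}\Sigma_l)^{1/2}\exp\big(x_l\,u_{l-1}\cdot G_{l-1}u_{l-1}/2\big).
$$
The determinant is at most $\exp(x_l\Tr G_{l-1}\Sigma_l)$, and the claim
follows.

Thus $X_0\le(4\beta/\eta)\Tr J$, and (C3) gives
$\ln Z(\beta')\le4\beta k/\eta+o(k)$ in probability. As
$\eta K/4\ge4+4\beta/\eta$, we conclude from (\ref{zexp}) that
$\omega(z\notin B)\to0$ in probability. We may therefore restrict $z$ to $B$.

\medskip\noindent\emph{Step 3: interpolation.}
We use a cascade version of the interpolation of \cite{bgg}. Let $W_i$
($i\le N$), $Y_j$ ($j\le k$) and $U$ be independent centered Gaussian fields on
the leaves. Each is a sum of independent marks along the branch, and their
covariances at $\tau\wedge\tau'=l$ are $\beta k\pi_l/N$, $s_l$ and
$\beta ks_l\pi_l$ respectively. Let $\langle\cdot\rangle_t$ be the average for
the state on pairs $(\tau,z)$, $z\in B$, with weights
$v_\tau e^{H_t}d\gamma(z)$, where
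$$
H_t=\sqrt t\,\Big(\sqrt{\tfrac\beta N}\,z\cdot\xi\sigma(\tau)+U(\tau)\Big)
+\sqrt{1-t}\,\Big(\sigma(\tau)\cdot W(\tau)+\sqrt\beta\,z\cdot Y(\tau)\Big).
$$
By additivity, at $t=1$ the field $U$ does not affect the law of $(\ell,q_{12})$,
which is that of the restricted network. The $t$-derivative of the covariance of
$H_t$ between two replicas is
$$
D_{12}=\beta k\,(q_{12}-s_\ell)(p_{12}-\pi_\ell),
$$
and $D_{11}=0$ because $q_{11}=s_L=1$. For a bounded function $F$ of two
replicas, integration by parts gives
\be\label{stream}
\frac d{dt}\langle F\rangle_t
=\big\langle F\,(D_{12}-2D_{13}-2D_{23}+3D_{34})\big\rangle_t .
\ee

\medskip\noindent\emph{Step 4: the decoupled system.}
We show that there is $c_*=c_*(\beta,\eta)>0$ such that
$\langle e^{\psi_{12}}\rangle_0$ is bounded in $N$, where
$$
\psi_{12}=\frac N8(q_{12}-s_\ell)^2+c_*k\,(p_{12}-\pi_\ell)^2 .
$$
At $t=0$, given $\ell$, the two terms are independent by additivity. The signs
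$\sigma^1_i\sigma^2_i$ are independent as well. By Step 1 and Hoeffding's bound,
the exponential of the first term has conditional mean at most $\sqrt2+o(1)$.

For the second term, let $\omega_0$ be the state with weights
$v_\tau e^{\sqrt\beta z\cdot Y(\tau)}d\gamma(z)$, without the restriction to
$B$. We integrate out $z$ and apply Proposition \ref{gauss} with $M=I$,
$d_l=\Delta_l$ and $c_l=\chi(s_l)$. Since $\chi$ is affine between consecutive
$s_l$, we have $\beta\Gamma_l=\pi_lI$. Given $\ell=l$, the $k$ pairs
$(z^1_j,z^2_j)$ are therefore independent and centered Gaussian under
$\E\,\omega_0^{\otimes2}$, with covariance $\pi_l$ and variances $1+\pi_L\le P$.
The Chernoff and Bernstein bounds give, with an absolute constant $c>0$ and for
$0\le u\le2K$,
$$
\E\,\omega_0(B^c)\le e^{-Kk/(8P)},\qquad
\E\,\omega_0^{\otimes2}\big(|p_{12}-\pi_\ell|>u\big)\le2e^{-cku^2/(KP)} .
$$
On $B\times B$ we have $|p_{12}-\pi_\ell|\le2K$. Separating the cases
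$\omega_0(B)\ge1/2$ and $\omega_0(B)<1/2$, we obtain
$$
\big\langle e^{c_*k(p_{12}-\pi_\ell)^2}\big\rangle_0\le
4\,\E\,\omega_0^{\otimes2}\big(e^{c_*k(p_{12}-\pi_\ell)^2}\mathbf 1_{B\times B}\big)
+2e^{4c_*K^2k-Kk/(8P)} .
$$
This is bounded for $c_*=\min(c/2,1/32)/(KP)$.

\medskip\noindent\emph{Step 5: conclusion.}
We follow Lata\l a's argument for the Sherrington-Kirkpatrick model
\cite[Section 1.4]{tal}. We have
$|D_{12}|\le\beta\sqrt{2\alpha_0/c_*}\;\psi_{12}$, and the third condition on
$\alpha_0$ is $\beta\sqrt{2\alpha_0/c_*}\le1/16$. For $u\ge0$ and $a\ne b$,
expanding the exponential and using H\"older's inequality gives
$\langle\psi_{ab}e^{u\psi_{12}}\rangle_t\le\langle\psi_{12}e^{u\psi_{12}}\rangle_t$.
The coefficients in (\ref{stream}) add up to $8$ in absolute value, so
$\langle e^{(1-t/2)\psi_{12}}\rangle_t$ does not increase with $t$. Hence
$\langle e^{\psi_{12}/2}\rangle_1$ is bounded, and
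$\langle(q_{12}-s_\ell)^2\rangle_1=O(1/N)$. Step 2 and Proposition
\ref{criterion} end the proof. \ $\Box$

\bigskip
At a fixed load, the constant $\beta_c$ remains optimal for dichotomic neurons,
but (\ref{main}) need not be the only constraint on them.

\begin{proposition}\label{fixed}
Fix $\alpha,\beta>0$.
\begin{itemize}
\item[(a)] For $x\in[0,1]$, the law $x\delta_0+(1-x)\delta_1$ is attainable with
dichotomic backgrounds if and only if $\beta x\le\beta_c$.
\item[(b)] Every law attainable with dichotomic backgrounds satisfies
$(\alpha/\beta)\Phi_\mu(1)\le(\sqrt\alpha+\sqrt{2/\pi})^2$. For large $\beta$
this excludes $\delta_{1-\beta_c/\beta}$, which satisfies (\ref{main}).
\end{itemize}
\end{proposition}
\Proof
(a) Necessity is in Theorem \ref{locking}. For sufficiency we may assume
$0<x<1$ and $b=\beta x<\beta_c$. Take $L=1$ and uniform marks in $\{-1,1\}^N$.
By (C2), two distinct sampled leaves carry two replicas of the original network
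at the noise parameter $b$. By Proposition \ref{criterion}, it remains to see
that their overlap tends to zero.

This is the standard truncated second moment bound in the ergodic regime
(cf.\ \cite{bggt}). Choose $R>1/(1-b)$ with $\alpha b^2R^2<1$, and let $Z'$ be
the part of $Z=Z(b)$ coming from $|z|^2\le Rk$. Then
$\E(Z-Z')\le e^{-cN}\E Z$. Averaging over $\xi$, and then over the angle between
$z^1$ and $z^2$, we find that the pairs with $q_{12}=q$ contribute to
$\E Z'^2/(\E Z)^2$ at most
$$
e^{-Nq^2/2+kb^2R^2q^2/2}\le e^{-cNq^2}.
$$
So $\E Z'^2\le(N+1)(\E Z)^2$. As $\ln Z'$ is $O(\sqrt N)$-Lipschitz in $\xi$,
the Paley-Zygmund inequality and Gaussian concentration give
$Z'\ge e^{-o(N)}\E Z$ with probability tending to one. Markov's inequality,
applied to $Z-Z'$ and to the pairs with $|q_{12}|>\epsilon$, concludes.

(b) By (\ref{chevet}) with $S=\{-1,1\}^N$, the constant limit
$(\alpha/\beta)\Phi_\mu(1)$ of $A^\lambda_{11}=|\xi\sigma|^2/N^2$ obeys the
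stated bound. For $\mu=\delta_q$ with $q=1-\beta_c/\beta$, this quantity is at
least $q\alpha/(1-\beta_c)^2=q(1+\sqrt\alpha)^2$, and $q\to1$ as
$\beta\to\infty$. \ $\Box$

\section{Summary}

We have determined what the Hebbian interaction with Gaussian patterns imposes
on the order parameters, when the neurons live on the sphere in an otherwise
arbitrary regular background. The limiting arrays of the two overlaps are in
one-to-one correspondence with the laws on $[0,1]$ whose mean is at least
$1-\beta_c/\beta$. The neural overlaps form the Ruelle cascade of that law, and
the spin overlaps are given by (\ref{lock}). Any further constraint on the two
overlaps that holds in all regular backgrounds is a consequence of these.

For dichotomic neurons with a free load the same description holds, with the
condition $\beta(1-\langle q_{12}\rangle)<1$. Two cases are left open. We have
not described the laws attainable with dichotomic neurons at a fixed load, where
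Proposition \ref{fixed} shows that more constraints appear for large $\beta$.
Nor have we classified the limits along backgrounds that are not regular,
although Theorem \ref{SD} applies to them too.

\end{document}
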